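\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}

\title{Particle Tracking on the Fly:\\ the Memory Cost of Learning a Planar Incompressible Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of one image of identical particles must be remembered in order to learn a flow from the next image. In our model $N$ particles are seeded uniformly on the two-dimensional torus and are all detected exactly. They diffuse with known variance $\Lambda/N$ and are advected by an incompressible flow of known shape and unknown amplitude. For $\Lambda<1/\pi$, and advection polynomially smaller than the particle spacing, we give a one-pass sketch of $N^{\pi\Lambda+\varepsilon}$ bits that is asymptotically as accurate as knowledge of all the trajectories. It stores phases of a polynomial whose roots are the particles, and it computes no matching. Conversely, at every $\Lambda$, any method reaching this order of accuracy must keep $\Omega(N^{\pi\Lambda/(1+C\Lambda)})$ bits of the first image. The memory needed is therefore a power of $N$, with exponent $\pi\Lambda+O(\Lambda^2)$ as $\Lambda\to0$. The lower bound rests on a quantization of circulation for symmetric functions of many particles.
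\end{abstract}

\section{Introduction}

Many experiments in fluid mechanics and biology record consecutive images of identical particles in order to learn about the environment that moves them. Chertkov, Kroc and Vergassola \cite{CKV} formulated this as a problem of statistical learning. Its likelihood is a permanent, a sum over all matchings between two images, which they approximated by Belief Propagation and loop corrections. Their motivation was the data rate of modern cameras, and the long-term aim they set was to process the images as they arrive.

Algorithms for the permanent, whether based on Belief Propagation \cite{CKV,CKKVZ} or on Monte Carlo \cite{CGVY}, keep the whole first image. This paper asks how much of it has to be kept. We consider planar flows, with the diffusion length a fixed multiple of the particle spacing, so that individual trajectories are ambiguous. For a potential flow, one number per image is enough. For an incompressible flow the answer is very different. The problem and the results are stated in Section~\ref{sec:problem}.

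Our first contribution is \emph{a matching-free estimator that uses sublinear memory and is asymptotically as accurate as the best estimator with labeled particles}. It applies below an explicit density and for small advection. It regards the particles as the complex roots of a polynomial and records the argument of that polynomial at a sparse set of points. Each argument is almost completely randomized between the two images. Together, however, they converge to an imaginary multiplicative chaos, from which the flow can be read. This is shown in Section~\ref{sec:upper}.

Our main technical result is \emph{a polynomial lower bound on the memory of every algorithm, whose exponent agrees with that of the sketch to first order in the density}. It is proved in Section~\ref{sec:lower}. The obstruction is that the particles are identical. A short summary of an unordered set can sense circulation only in integer units, much as a superfluid can rotate only through quantized vortices. Diffusion then erases a fixed fraction of the information on circulation at each length scale.

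\section{Particle tracking with bounded memory}
\label{sec:problem}

Let $\T=\R^2/\Z^2$, represented by the square $Q=[-\frac12,\frac12)^2\subset\mathbb C$. Fix a smooth stream function $\Psi\not\equiv0$ supported in the interior of $Q$. Let $u=\nabla^\perp\Psi=(-\partial_2\Psi,\partial_1\Psi)$, and let $\Phi_t$ be the area-preserving flow of $u$. The first image $X$ is the unordered set of independent uniform points $x_1,\dots,x_N$. The second image $Y$ is the unordered set of the points
\begin{equation}
y_i=\Phi_{h/N}(x_i+\xi_i),\qquad \xi_i\sim\cN(0,\kappa I_2)\ \text{independent},\qquad \kappa=\Lambda/N. \label{model}
\end{equation}
The number $\Lambda$, density times diffusive variance, is fixed and known. The amplitude $h$ is to be learned. If the pairs $(x_i,y_i)$ were observed, the Fisher information on $h$ would tend to $\|u\|^2/\Lambda$, where $\|u\|^2=\int|u|^2$. The labeled benchmark is thus an error distributed as $\cN(0,\Lambda/\|u\|^2)$.

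If $u$ were instead a potential flow $\nabla\varphi$, Taylor expansion would show that $\|u\|^{-2}\sum_i(\varphi(y_i)-\varphi(x_i))$ attains this benchmark for $h=o(\sqrt N)$. That statistic needs no labels and only one stored number. In an incompressible flow the mean of every such statistic is independent of $h$.

We have two goals: (1) to attain the benchmark while storing little, and (2) to show how much any method must store.

For (1), take open squares $U\Subset U'\Subset\operatorname{int}Q$ centered at $0$, with $\operatorname{supp}\Psi\subset U$. Take a smooth cutoff $0\le\chi\le1$, equal to $1$ on $U'$ and supported in $\operatorname{int}Q$. For $p\in U$ set
\begin{equation}
\theta_p(x)=\arg\big(x-\chi(x)p\big),\qquad \Theta_X(p)=\sum_i\theta_p(x_i)\pmod{2\pi}. \label{sketch}
\end{equation}
Apart from the cutoff, $\Theta_X(p)$ is the argument of $\prod_i(x_i-p)$. It is accumulated in one pass, in any order.

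\begin{thm}\label{thm:upper}
Let $0<\Lambda<1/\pi$ and $\varepsilon>0$. For large $N$ there are a deterministic set $P\subset U$ of at most $N^{\pi\Lambda+\varepsilon}$ points and an estimator $\hat h$ that uses only $\Theta_X(p)$ and $\Theta_Y(p)$ for $p\in P$, each kept to $O(\log N)$ bits, such that
\[
\hat h-h\ \Longrightarrow\ \cN\big(0,\Lambda/\|u\|^2\big)
\]
along every sequence of amplitudes with $|h|\le N^{1/2-\varepsilon}$.
\end{thm}

For (2), we allow any encoder that turns the unordered set $X$ into a message $M\in\{0,1\}^k$, $k\ge1$. It may use unlimited computation and private or shared randomness. The decoder sees $M$ and all of $Y$.

\begin{thm}\label{thm:lower}
There is an absolute constant $C_*$ such that the following holds for every $\Lambda>0$, with $\alpha_-=\pi\Lambda/(1+C_*\Lambda)$. For every encoder and every $h$, the Fisher information of $(M,Y)$ on $h$ is at most
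\[
C(\Lambda,\Psi)\,k\,N^{-\alpha_-}.
\]
Consequently, for $\Delta=c(\Lambda,\Psi)\sqrt{N^{\alpha_-}/k}$, every estimator errs by at least $\Delta$ with probability at least $1/4$, either at $h=0$ or at $h=2\Delta$.
\end{thm}

An error of order one therefore needs $k\ge cN^{\alpha_-}$. For $\Lambda<1/\pi$ the optimal memory exponent lies between $\alpha_-$ and $\pi\Lambda$. The polynomial cost comes from the missing labels. If the particles have a fixed number $J>\pi\Lambda$ of visible, equally common colors, Theorem~\ref{thm:upper} applies to each color with parameters $(N/J,\Lambda/J,h/J)$. The sum of the $J$ estimates then attains the benchmark with $N^{\pi\Lambda/J+\varepsilon}$ bits.

Earlier work on unlabeled images treats recovery of the matching \cite{KNW}, its posterior \cite{FWY}, and estimation of transport \cite{NI}, without a memory constraint. Evaluations of the characteristic polynomial were used for exact set reconciliation in \cite{MTZ}. Noisy reconciliation \cite{MM} and earth-mover sketches \cite{ADIW} concern the cost of a matching rather than a weak coherent drift. Communication-constrained estimation is studied in \cite{BHO,HLPS}. The standard type of bound from that field appears below as (\ref{trace}); on its own it allows full information on $h$ from $O(1)$ bits. The closest precedent for Theorem~\ref{thm:upper} is the reconstruction of a Gaussian free field from its phase, by Garban and Sep\'ulveda \cite{GS} and Aru and Junnila \cite{AJ}. We use the theorem of \cite{AJ}, and our threshold $1/\pi$ is inherited from it. We know of no earlier memory bounds for model (\ref{model}).

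Below, $c,C$ denote positive constants that may depend on $\Lambda,\Psi,\varepsilon$, but not on $N$, $h$ or the encoder.

\section{Phase sketch and imaginary chaos}
\label{sec:upper}

Write $\alpha=\pi\Lambda<1$ and
\[
Z(p)=\exp\Big(i\sum_j[\theta_p(y_j)-\theta_p(x_j)]\Big),
\]
where $x_j\in Q$ and $y_j\in\mathbb C$ is not reduced modulo $\Z^2$. With probability tending to one, only particles in the region $\chi=0$ cross $\partial Q$. The observed $e^{i(\Theta_Y-\Theta_X)}$ then equals $Z$ times a phase independent of $p$. All our statistics are invariant under such a phase, so we work with $Z$.

The only singularity of $\theta_p$ is at $p$, and $\nabla\theta_p=\nabla^\perp\log|x-p|$ on $U'$. Green's formula gives
\begin{gather}
G(p,q):=\Lambda\int_Q\nabla\theta_p\cdot\nabla\theta_q=2\alpha\log\frac1{|p-q|}+\text{a smooth function on }\bar U\times\bar U,\label{G}\\
\int u\cdot\nabla\theta_p=-2\pi\Psi(p),\qquad \int\Delta\Psi(p)\,\nabla\theta_p(x)\,dp=2\pi u(x).\label{green}
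\end{gather}
For $x\notin U'$ the last identity holds because $\nabla\theta_p(x)$ is harmonic in $p\in U$.

Let $m(p)=\E_{h=0}Z(p)$. For a trial amplitude $h_0$ define
\[
V_{h_0}(p)=e^{2\pi ih_0\Psi(p)}Z(p)/m(p).
\]
At the true amplitude write $V^+=V=V_h$ and $V^-=\bar V$. For a bounded vector field $f$, let $V[f]$ be $\exp(i\sum_jf(x_j)\cdot\xi_j)$ divided by its mean.

\begin{lem}\label{lem:mom}
We have $|m(p)|\asymp N^{-\alpha/2}$. Fix $0<\eta_0<1/2$ and let $|h|\le N^{1/2-\eta_0}$. For at most four points of $U$ at mutual distances at least $N^{-1/2+\eta_0}$, and signs $\sigma_j$,
\begin{equation}
\E\prod_jV^{\sigma_j}(p_j)=\exp\Big(-\sum_{j<l}\sigma_j\sigma_lG(p_j,p_l)+O(N^{-\eta_0/2})\Big).\label{mom}
\end{equation}
Any factor $V(p)$ may be replaced by $V[f]$, with $\nabla\theta_p$ replaced by $f$ in (\ref{G}). This is uniform over $f$ with a given bound.
\end{lem}

\begin{proof}
By independence, $\E\prod_jZ(p_j)^{\sigma_j}=(\E\prod_j\zeta_j)^N$, where $\zeta_j=\exp(i\sigma_j[\theta_{p_j}(y)-\theta_{p_j}(x)])$ refers to one particle. First let $h=0$. With $d_j=|x-p_j|$,
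\[
|\zeta_j-1|\le C\min\Big(1,\frac{|\xi|}{d_j}\Big),\qquad
|\zeta_j-1-i\sigma_j\nabla\theta_{p_j}(x)\cdot\xi|\le C\min\Big(\frac{|\xi|}{d_j},\frac{|\xi|^2}{d_j^2}\Big).
\]
Splitting the integral at $d_j=N^{-1/2}$ gives $\E(\zeta_j-1)=O(\log N/N)$ and
\[
N\operatorname{Re}\E(1-\zeta_j)=\tfrac N2\E|\zeta_j-1|^2=\tfrac\alpha2\log N+O(1).
\]
This proves the estimate on $m(p)$.

Now expand $\prod_j(1+(\zeta_j-1))$, and let $s$ be the least distance between the points. The same bounds give
\[
\E(\zeta_j-1)(\zeta_l-1)=-\sigma_j\sigma_lG(p_j,p_l)/N+O(N^{-3/2}s^{-1}\log N).
\]
A product of three or four factors has mean $O(N^{-3/2}\int(d_1d_2d_3)^{-1})=O(N^{-3/2}s^{-1})$.

Next let $t=h/N$ vary, and put $\theta=\sum_j\sigma_j\theta_{p_j}$. The $t$-derivative of $\E\prod\zeta_j$ is $i\,\E[(u\cdot\nabla\theta)(y)\prod\zeta_j]$. Let $d(y)=\min_j|y-p_j|$. Given $\xi$, the point $y$ has density at most $1$. So replacing $\prod\zeta_j$ by $1$ costs at most
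\[
C\,\E\big[d(y)^{-1}\min\big(1,(|\xi|+|t|)/d(y)\big)\big]\le CN^{-1/2}\log N.
\]
On $\operatorname{supp}u$ the density of $y$ is $1$ up to an exponentially small error. By (\ref{green}), advection therefore adds $-2\pi ih\sum_j\sigma_j\Psi(p_j)+O(N^{-\eta_0}\log N)$ to $N\,\E\prod\zeta_j$.

Taking the $N$th power and dividing by the normalizations gives (\ref{mom}). A factor $e^{if(x)\cdot\xi}$ obeys the same bounds with $d_j\equiv1$.
\end{proof}

We also use the following result. Let $\Gamma$ be a centered Gaussian field on the square $U$ with covariance $\beta^2\log(1/|p-q|)$ plus a bounded $C^2$ function, where $0<\beta^2<2$. Let $\Gamma_r$ be its mollification at scale $r$. Then the imaginary chaos $\mu=\lim_{r\to0}\exp(i\Gamma_r+\frac12\E\Gamma_r^2)$ exists as a random distribution \cite{JSW}, and $\nabla\Gamma$ is measurable with respect to $\mu$ \cite[Theorem 1]{AJ}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
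Fix $0<\eta<\min(\varepsilon,1-\alpha)/4$. We first locate $h$ to within a constant and then refine.

\emph{Coarse estimate.} Let $\delta$ run through the powers of $2$ from about $N^{-1/2+\eta}$ up to a small constant $\delta_0$. In a fixed region where $\nabla\Psi\ne0$, choose $\lceil\delta^{-\eta}\rceil$ points $z$ at mutual distances at least $c\delta^\eta$. Give each a partner $z'$ with $\Psi(z')-\Psi(z)=\delta$ and $|z'-z|\asymp\delta$.

Around each $z$ and $z'$ put a square grid of side $c\delta$ with $\asymp(N\delta^2)^\alpha$ points. Take $c$ so small that $\Psi$ varies by at most $\delta/100$ on each grid. In total this uses $O(N^{\alpha+\eta})$ points. The grid spacings exceed $N^{-1/2}$ by a power of $N$, so Lemma~\ref{lem:mom} applies.

Let $T_z$ be the average of $V_{h_0}(p)\bar V_{h_0}(q)e^{-G(p,q)}$ over $p$ in the grid of $z$ and $q$ in that of $z'$. Let $T$ be the average of the $T_z$. By (\ref{mom}), $\E T$ is within $o(1)$ of the average of $e^{2\pi i(h-h_0)(\Psi(q)-\Psi(p))}$. In a second moment, the term indexed by $(p,q,p',q')$ is the product of the two means times
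\[
\exp\big(G(p,p')+G(q,q')-G(p,q')-G(p',q)+O(N^{-c})\big).
\]
For two different $z$ this factor is $1+O(\delta+N^{-c})$. For the same $z$ it is at most $C(\delta/|p-p'|)^{2\alpha}(\delta/|q-q'|)^{2\alpha}$. A zero distance is to be read as $N^{-1/2}$, since $|V(p)|^2\asymp N^\alpha$. The average of this bound is $O(1)$, by $\alpha<1$ and the choice of grid size. Hence $\operatorname{Var}T\le C(\delta^\eta+N^{-c})$.

Call $h_0$ admissible at scale $\delta$ if $h_0\in(100\delta)^{-1}\Z$ and $|h-h_0|\le1/(10\delta)$. There are at most $21$ such values. By Chebyshev's inequality, with probability $1-O(\delta^\eta+N^{-c})$ all of them satisfy
\[
\Big|h-h_0-\frac{\arg T}{2\pi\delta}\Big|\le\frac1{100\delta}.
\]
Rounding $h_0+\arg T/(2\pi\delta)$ then gives an admissible value at scale $2\delta$. The value $0$ is admissible at the first scale. So with probability $1-O(\delta_0^\eta)-o(1)$ we obtain an admissible $h_0$ at scale $\delta_0$.

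\emph{Convergence to chaos.} Add to $P$ a square grid in $U$ of spacing $s=N^{-(\alpha+\eta)/2}$. For $\varphi\in C_c^\infty(U)$ let $\mu_N(\varphi)=s^2\sum_p\varphi(p)V(p)$, summed over this grid. Let $W$ be a vector white noise on $Q$. The field $\Gamma(p)=\sqrt\Lambda\int\nabla\theta_p\cdot dW$ has covariance $G$, so $\beta^2=2\alpha<2$. Let $\mu$ be its chaos.

Let $f_{p,r}$ be $\nabla\theta_p$ mollified in $p$ at scale $r$, and let $\mu_{N,r}(\varphi)=\int\varphi(p)V[f_{p,r}]\,dp$. By Lemma~\ref{lem:mom},
\[
\lim_{N\to\infty}\E|\mu_N(\varphi)-\mu_{N,r}(\varphi)|^2=\iint\varphi(p)\bar\varphi(q)\big(e^{G}-e^{G_{0r}}-e^{G_{r0}}+e^{G_{rr}}\big)\,dp\,dq,
\]
where the subscripts show which variables of $G$ are mollified. The diagonal terms contribute $O(s^2N^\alpha)=o(1)$. The right side vanishes as $r\to0$, because its integrand is dominated by $C|p-q|^{-2\alpha}$.

For fixed $r$, the central limit theorem gives $\mu_{N,r}(\varphi)\Rightarrow\int\varphi\exp(i\Gamma_r+\frac12\E\Gamma_r^2)$. Hence $\mu_N\Rightarrow\mu$, jointly for finitely many test functions and along any allowed sequence $h$. Also $\E|\mu_N(\varphi)|^2\le C\|\varphi\|_\infty^2$.

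\emph{Final estimate.} Using $V_{h_0}$ in place of $V$, we can compute $e^{-2\pi ig\Psi}\mu_N$ up to a common phase, where $g=h-h_0$. For fixed $g$ its limit is the chaos of $\Gamma-2\pi g\Psi$. Put $L(\Gamma)=\langle\Gamma,\Delta\Psi\rangle/(2\pi\|u\|^2)$, a function of $\nabla\Gamma$. By (\ref{green}),
\[
L(\Gamma)\sim\cN(0,\Lambda/\|u\|^2),\qquad L(\Gamma-2\pi g\Psi)=L(\Gamma)+g.
\]
Apply \cite{AJ} to $\Gamma+\omega$, with $\omega$ an independent standard Gaussian constant. It yields bounded Lipschitz functions $F_n$, each of finitely many test integrals, with $F_n(e^{i\omega}\mu)\to L(\Gamma)$ in $L^2$. The density of $\omega$ modulo $2\pi$ is bounded below. So, after averaging over the phase, we may assume that $F_n$ is phase invariant and that $F_n(\mu)\to L(\Gamma)$ in $L^2$.

Replacing $\Gamma$ by $\Gamma-2\pi g\Psi$ shifts $W$ by $gu/\sqrt\Lambda$. By the Cameron--Martin formula and Cauchy--Schwarz, $F_n(e^{-2\pi ig\Psi}\mu)\to L(\Gamma)+g$ in $L^1$, uniformly for bounded $g$. Define
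\[
\hat h=h_0+F_n(e^{-2\pi ig\Psi}\mu_N).
\]
Any sequence of amplitudes has a subsequence along which the at most $21$ admissible offsets $g$ converge. The convergence above holds jointly for all of them, and each resulting error approximates the same variable $L(\Gamma)$. It therefore does not matter that the data select $h_0$.

Thus, as $N\to\infty$ and uniformly in $h$, the bounded-Lipschitz distance from the law of $\hat h-h$ to that of $L(\Gamma)$ has upper limit at most $C\delta_0^\eta+o_n(1)$. Let $\delta_0\to0$ and $n\to\infty$ slowly with $N$. Finally, storing the phases to precision $N^{-5}$ changes each statistic by $o(1)$.
\end{proof}

\section{Quantized circulation, entropy and the lower bound}
\label{sec:lower}

The idea of the proof is as follows. Stir the particles along the boundary of a square, just enough to carry one particle through each cross-section on average. A short summary of the unordered image barely notices. The amplitude of such a stirring is therefore effectively an angle, and diffusion on a circle destroys information at a fixed rate. The noise $\xi$ contains independent stirrings at all scales, with variance $2\pi\Lambda$ per unit of $\log r$. Between $r=N^{-1/2}$ and $r=1$ they reduce the information by about $N^{-\pi\Lambda}$.

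We may condition on the shared randomness and assume that $N$ is large. We may also assume that $\Lambda$ is below a small absolute constant. Indeed, excess diffusion can be counted as randomness of the encoder, and $C_*$ can then be enlarged. Call a quantity \emph{negligible} if it is $O(N^{-A})$ for every $A$. Set
\[
b=2\pi\Lambda(1-2\Lambda),\qquad \gamma=1/\lceil N^{b}\rceil,\qquad r_0=\gamma^{-6}N^{-1/2},\qquad \kappa_1=\gamma^{-3}/N.
\]

Let $\varrho$ be a smooth radial probability density supported in the open disc of radius $1/2$. For a square $B$ of side $r$, let $f_B$ be $1_B$ convolved with $\varrho$ at scale $\gamma r$. Let $\Phi^B_t$ be the flow of $v_B=\nabla^\perp f_B$, applied to every particle. Write $dB$ for $r^{-2}$ times the uniform law of the center in $\T$ and of the orientation. The next statement is the only place where indistinguishability enters. It is proved in the Appendix.

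\begin{prop}\label{prop:quant}
Let $\psi$ be a smooth, symmetric, vector-valued function on $\T^N$ with $|\psi|\le1$. For $r_0\le r\le1/20$,
\[
\int\|\psi\circ\Phi^B_{1/N}-\psi\|_2^2\,dB\le C\gamma^{1/2}N^{-1}\|\nabla\psi\|_2^2+Cr^{-2}e^{-1/\gamma},
\]
with an absolute constant $C$.
\end{prop}

We use this approximate periodicity through a logarithmic Sobolev inequality. Recall that $\Ent F=\E F\log F-\E F\log\E F$.

\begin{lem}\label{lem:lsi}
Let $t\sim\cN(0,\tau)$, with $\tau$ large in terms of $\Lambda$. There are $c,C$, depending on $\tau$ and $\Lambda$, such that every positive bounded $f$ with bounded derivative satisfies
\[
\Ent f(t)^2\le2(1+\Lambda)\E f'(t)^2+C\sum_{j\in\Z}e^{-cj^2}\E\big(f(t+2\pi j)-f(t)\big)^2.
\]
\end{lem}

\begin{proof}
Write $t=\vartheta+2\pi j$ with $\vartheta\in[-\pi,\pi)$, and let $\pi_j(\vartheta)$ be the conditional law of $j$. Then $\pi_j\le Ce^{-cj^2}$ and $|\pi_j'|\le C(1+|j|)\pi_j$. Put $f_j=f(\vartheta+2\pi j)$ and $F^2=\sum_j\pi_jf_j^2$. The function $F$ is periodic, and $\Ent f^2=\Ent F^2+\E\Ent(f^2|\vartheta)$.

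Since $x^2\log x^2-x^2+1\le C(x-1)^2\log(e+x^2)$ and $f_j^2/F^2\le1/\pi_j$,
\[
\Ent(f^2|\vartheta)\le CR,\qquad R:=\sum_je^{-cj^2}(f_j-F)^2.
\]
From $FF'=\sum\pi_jf_jf_j'+\frac12\sum\pi_j'(f_j^2-F^2)$ we get $|F'|\le(\sum\pi_jf_j'^2)^{1/2}+C\sqrt R$.

For the uniform law on $\R/2\pi\Z$ one has $\Ent F^2\le2\E F'^2$ \cite{W}. A change of density multiplies the constant by at most the ratio of its maximum to its minimum \cite{BGL}. For the law of $\vartheta$ this ratio tends to $1$ as $\tau\to\infty$. Hence $\Ent f^2\le2(1+\Lambda)\E f'^2+C\E R$.

Finally, $|F-f_0|^2\le\sum\pi_j(f_j-f_0)^2$, and on $[-\pi,\pi)$ the density of $\vartheta$ is at most $C$ times that of $t$. This bounds $\E R$ as required.
\end{proof}

\paragraph{Entropy as a function of the noise.}
Let $p(x)$ be the probability vector of $M$ given the positions, viewed as a periodic symmetric function on $\R^{2N}$. For a covariance matrix $\Sigma\succ0$ put $g_\Sigma(z)=\E\,p(z+\cN(0,\Sigma))$. We drop messages of probability zero, so its components are smooth and positive. The joint density of $(M,y)$ is $g_{\kappa I}(\Phi_{-h/N}y)$. Thus the Fisher information in Theorem~\ref{thm:lower} equals, for every $h$,
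\begin{equation}
I_*=\E\sum_m\frac1{g_m(z)}\Big(\frac1N\sum_iu(z_i)\cdot\nabla_ig_m(z)\Big)^2,\qquad g=g_{\kappa I},\quad z\text{ uniform on }\T^N.\label{fisher}
\end{equation}

To make different stirrings commute, we evaluate all velocity fields at fixed auxiliary points. Let $o=(o_i)$ be uniform on $\T^N$. For $0\prec\Sigma\preceq\kappa_1I$, possibly depending on $o$, let $z_\Sigma=o+\cN(0,\kappa_1I-\Sigma)$. With $g=g_\Sigma$ evaluated at $z_\Sigma$, define
\[
\cH(\Sigma)=\E\Big[-\sum_mg_m\log g_m\,\Big|\,o\Big],\qquad \cI(\Sigma)=\E\Big[\sum_m\frac{\nabla g_m\nabla g_m^T}{g_m}\,\Big|\,o\Big].
\]
Then
\begin{equation}
0\le\cH\le k,\qquad d\cH=\tfrac12\tr(\cI\,d\Sigma),\qquad \cI(\Sigma')\preceq\cI(\Sigma)\ \text{ if }\Sigma\preceq\Sigma'.\label{facts}
\end{equation}
The middle relation is de Bruijn's identity. It follows from the heat equation, applied forwards to $g_\Sigma$ and backwards to the law of $z_\Sigma$. The last relation is Jensen's inequality for $(x,y)\mapsto x^2/y$. For $\Sigma_0=\Lambda\kappa I$, integrating (\ref{facts}) along multiples of the identity gives
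\begin{equation}
\tr\cI(\Sigma)\le2k/(\Lambda\kappa)\le CkN\qquad\text{for all }\Sigma\succeq\Sigma_0.\label{trace}
\end{equation}
For these $\Sigma$ we also have $\sum_m|\nabla g_m|^2/g_m\le CN^2$ pointwise. Events of negligible probability can therefore be ignored.

\paragraph{Decomposition into scales.}
For a stream function $f$ let $w(f)=(2\pi N)^{-1}(\nabla^\perp f(o_i))_{i\le N}$, and write $w_B=w(f_B)$. A compactly supported function on the plane is first periodized. For an even spectrum $S\ge0$ put
\[
\Sigma[S]=\sum_{q\in2\pi\Z^2\setminus0}S(q)\,w(e^{iq\cdot x})\,w(e^{iq\cdot x})^*.
\]
Let $\hat1(q)=\prod_{j=1}^2\frac{\sin(q_j/2)}{q_j/2}$, and let $s(|q|)$ be the angular mean of $\hat1(q)^2$. For squares of side $r$,
\[
\int w_Bw_B^T\,dB=\Sigma[S_r],\qquad S_r(q)=r^2s(r|q|)\,\hat\varrho(\gamma rq)^2.
\]
We have $\hat1^2\le C\Pi$ with $\Pi(q)=\prod_j(1+|q_j|)^{-2}$, and the angular mean of $\Pi$ is at most $C(1+|q|)^{-3}$. Together with Plancherel's identity this gives
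\begin{equation}
\int_0^\infty S_r(q)\frac{dr}r\le\frac{2\pi}{|q|^2},\qquad S_r(q)\le\frac{Cr^2}{(1+r|q|)^3},\qquad S_r(q)\ge cr^2\ \text{ if }r|q|\le1.\label{spec}
\end{equation}

Frequencies above $K=\gamma^{-2}/r_0=\gamma^4\sqrt N$ contribute negligibly to all matrices below, because of the factors $\hat\varrho$. Consider the vectors $N^{-1/2}(e^{iq\cdot o_j}q^\perp/|q|)_{j\le N}$ for $0<|q|\le K$. Their Gram matrix has mean $I$ and is a sum of $N$ independent positive matrices of norm $O(K^2/N)$. By the matrix Chernoff inequality \cite{Tr}, its norm exceeds $1+\Lambda/2$ with probability at most $CK^2e^{-cN/K^2}$.

Call $o$ \emph{good} if this norm is at most $1+\Lambda/2$ and every disc of radius $r\ge r_0$ contains at most $CNr^2$ of the $o_i$. The complement has negligible probability. For good $o$,
\begin{equation}
\Sigma\big[|q|^{-2}1_{|q|\le K}\big]\preceq\frac{1+\Lambda/2}{4\pi^2N}I.\label{bessel}
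\end{equation}
By (\ref{spec}), (\ref{bessel}) and the choice of $b$, for $r_0\le r\le1/20$,
\[
\Sigma(r):=\Sigma_0+b\int_{r_0}^r\Sigma[S_\rho]\frac{d\rho}\rho\preceq\kappa I.
\]
Define $D(r)=\frac12\E\big[\tr\big(\cI(\Sigma(r))\Sigma[S_r]\big);\,o\text{ good}\big]$. By (\ref{facts}), $bD(r)$ is the entropy produced per unit of $\log r$, and $b\int D\,dr/r\le k$. The next lemma says that the rate at one scale controls the total production over many larger scales.

\begin{lem}\label{lem:key}
There is an absolute constant $C_0$ such that, for every fixed $\lambda\ge2$ and $r_0\le r\le r_1:=\Lambda/(20\lambda)$,
\begin{equation}
b\int_r^{\lambda r}D(\rho)\frac{d\rho}\rho\le(1+2\Lambda)D(r)+C_0b\int_{r_0}^r\frac\rho rD(\rho)\frac{d\rho}\rho+C_\lambda k\Big(\frac{r_0}r+\gamma^{1/2}\Big).\label{key}
\end{equation}
\end{lem}

\begin{proof}
Fix a good $o$. Let $Q'$ be $Q$ translated by a uniform vector of $Q$. Independently, tile the plane by squares of side $r$, with uniform shift and orientation. Given these choices, let $\Gamma$ be the Gaussian field on the plane with covariance
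\[
b\int_r^{\lambda r}\frac{d\rho}\rho\int f_{B'}\otimes f_{B'}\,dB',
\]
where $B'$ runs over squares of side $\rho$ centered in $Q'$. Then $\Cov w(\Gamma)=\Sigma(\lambda r)-\Sigma(r)$.

Let $\Gamma_B$ be the mean of $\Gamma$ over the tile $B$, and write $\Gamma=\sum_B\Gamma_Bf_B+F$. The sum is over tiles centered in the square of side $1+4\lambda r$ concentric with $Q'$. The $\Gamma_B$ have variance at most $b\log\lambda$, and each is correlated with $O(\lambda^2)$ others. So their covariance matrix is at most $\frac\tau2I$ for a constant $\tau$, which we take large enough for Lemma~\ref{lem:lsi}. Hence
\[
\Sigma(\lambda r)\preceq\Sigma_1+2\Cov w(F),\qquad \Sigma_1:=\Sigma(r)+\tau\sum_Bw_Bw_B^T.
\]
The $w_B$ have bounded overlap and $|w_B|^2\le C\gamma^{-2}/N$, so all these matrices are below $\kappa_1I$. By (\ref{facts}),
\begin{equation}
\cH(\Sigma(\lambda r))-\cH(\Sigma(r))\le\big[\cH(\Sigma_1)-\cH(\Sigma(r))\big]+\tr\big(\cI(\Sigma(r))\Cov w(F)\big).\label{split}
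\end{equation}
We average this over $Q'$, the tiling and good $o$. The left side becomes the left side of (\ref{key}).

\emph{The remainder $F$.} After averaging over $Q'$ and the tiling, the periodized $F$ is stationary. So $\Cov w(F)$ becomes $\Sigma[\E|\hat F|^2]$. Use units in which $r=1$, and axes along the tiling. By (\ref{spec}), $S:=\E|\hat\Gamma|^2\le Cb|q|^{-2}(1+|q|)^{-1}$, with $C$ absolute. Poisson summation and averaging over the shift give
\[
\E|\hat F(q)|^2=S(q)\big(1-\hat\varrho(\gamma q)\hat1(q)^2\big)^2+\hat\varrho(\gamma q)^2\,\hat1(q)^2\sum_{n\ne0}\hat1(q+2\pi n)^2S(q+2\pi n).
\]
The first term is at most $Cb(1+|q|)^{-3}$. In the second, $\sum_n\hat1(q+2\pi n)^2=1$, and $S\le Cb$ outside $[-\pi,\pi)^2$. At most one $q'=q+2\pi n$ with $n\ne0$ lies in that square, and for it $\hat1(q)^2\le C|q'|^2\Pi(q)$. So the second term is at most $Cb\,\Pi(q)$.

Average over the orientation and restore units. With $\ell=\min(r,1/|q|)$ we obtain
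\[
\E|\hat F(q)|^2\le Cb\,\frac{\ell^3}r\le Cb\int_{r_0}^r\frac\rho rS_\rho(q)\frac{d\rho}\rho+Cb\,\frac{r_0}{r|q|^2}.
\]
The last step uses (\ref{spec}) on $[\ell/2,\ell]$ if $\ell\ge2r_0$, and is immediate otherwise. All constants here are absolute. For $\rho\le r$ we have $\cI(\Sigma(r))\preceq\cI(\Sigma(\rho))$. With (\ref{trace}) and (\ref{bessel}), this bounds the last term of (\ref{split}) by the $C_0$ term of (\ref{key}) plus $Ckr_0/r$.

\emph{The tiles.} Let $g=g_{\Sigma(r)}$ and let $t_B\sim\cN(0,\tau)$ be independent. The bracket in (\ref{split}) equals $\E\sum_m\Ent_t\,g_m(z_{\Sigma_1}+\sum_Bt_Bw_B)$. Entropy under a product law is at most the sum of the expected entropies in each variable \cite{BGL}. Apply Lemma~\ref{lem:lsi} to $\sqrt{g_m}$ in each variable $t_B$.

The derivative terms sum to $\frac{1+\Lambda}2\sum_Bw_B^T\cI(\Sigma(r))w_B$. Their average is
\[
(1+\Lambda)(1+4\lambda r)^2D(r)\le(1+2\Lambda)D(r).
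\]
The remaining terms are squared Hellinger distances. By joint convexity they can only increase when $\Sigma(r)$ is replaced by $\Sigma_0$. Their average is thus at most
\begin{equation}
C\sum_je^{-cj^2}\int\E\,|\psi(z+2\pi jw_B)-\psi(z)|^2\,dB,\qquad \psi=\sqrt{g_{\Sigma_0}},\quad z=z_{\Sigma_0},\label{err}
\end{equation}
where we now average over all $o$. Here $\psi$ is symmetric, $|\psi|=1$, and $\|\nabla\psi\|_2^2\le CkN$ by (\ref{trace}). Also $z$ is uniform and independent of $\zeta=z-o$.

\emph{Periodicity.} Up to negligible errors we may assume that $|j|\le\log N$ and $\max_i|\zeta_i|\le\sqrt{\kappa_1}\log N$. We may also assume that at most $CNr^2$ of the $z_i$ lie in the disc of radius $2r$ about the center of $B$.

The $i$th particle of $z+2\pi jw_B$ is at $z_i+\frac jNv_B(z_i-\zeta_i)$. Since $|v_B|\le C(\gamma r)^{-1}$ and $|\nabla v_B|\le C(\gamma r)^{-2}$,
\[
|z+2\pi jw_B-\Phi^B_{j/N}z|^2\le CNr^2\,\frac{\kappa_1\log^4N}{N^2\gamma^4r^4}\le\frac{\gamma^4}N.
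\]
Fix $\zeta$ and interpolate linearly between these two configurations. Each particle undergoes a diffeomorphism that is the identity outside the disc. As $\operatorname{div}v_B=0$, its Jacobian is $1+O(\omega^2)$, with $\omega=\log N/(N\gamma^2r^2)$. Since $Nr^2\omega^2\to0$, the total Jacobian is at least $1/2$.

Integrate $\nabla\psi$ along the interpolation, noting that only particles in the disc contribute, and then integrate over $B$. This shows that replacing $z+2\pi jw_B$ by $\Phi^B_{j/N}z$ costs at most $C\gamma^4N^{-1}\|\nabla\psi\|_2^2$. The flow preserves measure, so $\|\psi\circ\Phi^B_{j/N}-\psi\|_2\le|j|\,\|\psi\circ\Phi^B_{1/N}-\psi\|_2$. Proposition~\ref{prop:quant} now bounds (\ref{err}) by $Ck\gamma^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\nu=b/(1+4\Lambda+2C_0b)$, which is below $1/2$. Choose $\lambda$ so large that
\[
\frac b\nu(1-\lambda^{-\nu})\ge1+3\Lambda+2C_0b.
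\]
Put $J=\int_{r_0}^{r_1}D(r)(r/r_0)^\nu\,dr/r$. The range $r\le\lambda r_0$ contributes at most $Ck$ to $J$. Multiply (\ref{key}) by $(r/r_0)^\nu$, integrate against $dr/r$, and exchange the integrals:
\[
(1+3\Lambda+2C_0b)(J-Ck)\le(1+2\Lambda+2C_0b)J+Ck(1+\gamma^{1/2}r_0^{-\nu}).
\]
Since $r_0^{-\nu}\le N^{b/2}\le\gamma^{-1/2}$, we get $J\le Ck$.

Let $S_*=\int_{r_0}^{r_1}r^\nu S_r\,dr/r$. As $\cI(\kappa I)\preceq\cI(\Sigma(r))$, we have $\E\tr(\cI(\kappa I)\Sigma[S_*])\le Ckr_0^\nu$. By (\ref{spec}), $S_*(q)\ge c|q|^{-3}$ for $2\pi\le|q|\le1/(2r_0)$. Expand the smooth function $\Psi$ in a Fourier series. Higher frequencies are negligible, and Cauchy--Schwarz gives
\[
\E\,w(\Psi)^T\cI(\kappa I)\,w(\Psi)\le Ckr_0^\nu\sum_q|q|^3|\hat\Psi(q)|^2\le Ckr_0^\nu.
\]
Now $2\pi w(\Psi)=(u(o_i)/N)_i$, while (\ref{fisher}) involves $(u(z_i)/N)_i$ with $z=z_{\kappa I}$. Outside a negligible event the squared distance between these vectors is at most $C\kappa_1\log^2N/N$. By (\ref{trace}),
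\[
I_*\le Ck\big(r_0^\nu+\kappa_1\log^2N\big)\le CkN^{-\nu(1/2-6b)}.
\]
The exponent equals $\pi\Lambda(1-O(\Lambda))$ with an absolute implied constant. It is therefore at least $\alpha_-$ if $C_*$ is large.

Finally, the laws at $h=0$ and $h=2\Delta$ are at total variation distance at most $\Delta\sqrt{I_*}\le1/2$. This gives the statement on estimators.
\end{proof}

\section{Conclusions}

In the planar model (\ref{model}), with $\Lambda<1/\pi$ and small advection, an incompressible flow can be learned on the fly at the accuracy of labeled particles. No matching or permanent is needed. A power of $N$ in memory is unavoidable, and the sketch has the best exponent to first order in $\Lambda$.

The two exponents differ by $O(\Lambda^2)$, and we have not determined the exact one. Theorem~\ref{thm:upper} is asymptotic and gives no rate of convergence. It also relies on exact detection, since one missed particle changes the phases by an amount of order one. Sketches that tolerate missed particles, the best memory for $\Lambda\ge1/\pi$, and three-dimensional flows remain open.

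\appendix
\section*{Appendix}

Here we prove Proposition~\ref{prop:quant}. A symmetric function is a wave function of bosons, and the statement is a quantitative form of the Onsager--Feynman quantization of circulation \cite{F}. The reduction to a winding number follows the idea of the Jacobian estimates of \cite{JS}. The passage to commuting variables is the joint measurement of \cite{AK}. All constants in this Appendix are absolute.

\begin{proof}
\emph{Reduction to one window.} Choose a square $\Omega$ of side $10r$ with uniform center. Choose the center of $B$ uniformly in the concentric square of side $r$. Condition on $\Omega$, on the orientation of $B$, on which particles lie in $\Omega$, and on the positions of the others. Except with probability $Ce^{-1/\gamma}$, the number $n$ of particles in $\Omega$ satisfies $|n/(100Nr^2)-1|\le\gamma^2$. In particular $n\ge\gamma^{-12}$.

Rescale $\Omega$ to the unit square, and let $v$ be the skew gradient of the rescaled $f_B$. Then $\psi$ is a symmetric function on $\Omega^n$, and the flow runs for time $1/(100Nr^2)$. For a one-particle operator $A$ write $\bar A=\frac1n\sum_iA_i$. Put $P=-iv\cdot\nabla$, so that $e^{i\bar P}$ is composition with the flow for time $1/n$. Let $\cE=\|\nabla_1\psi\|^2$. We shall prove
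\begin{equation}
\E_B\|(e^{i\bar P}-1)\psi\|^2\le C\gamma^{1/2}\cE+Ce^{-1/\gamma}.\label{local}
\end{equation}
The mismatch of the two times costs at most $C\gamma^4\|\bar P\psi\|^2\le C\gamma^2\cE$. In the original units, $\cE$ is at most $2/N$ times the conditional mean of $\sum_{x_i\in\Omega}|\nabla_i\psi|^2$. Averaging (\ref{local}) over $\Omega$ and multiplying by $r^{-2}$ thus gives the proposition.

\emph{A two-particle bound.} Suppose $A$ is symmetric and $|\langle\varphi,A\varphi\rangle|\le L\int_R|\nabla\varphi|^2$ for all $\varphi\in H^1(\Omega)$ and some set $R$. By polarization, $A=\nabla^*1_RA'1_R\nabla$ as a form, with $\|A'\|\le L$. Expanding the square, we get for symmetric $\phi$
\begin{equation}
\|\bar A\phi\|^2\le n^{-1}\|A_1\phi\|^2+L^2\|1_R(x_1)\nabla_1\nabla_2\phi\|^2.\label{two}
\end{equation}

\emph{Low and high energies.} Let $H=-\frac1n\sum_i\Delta_i$ with Neumann boundary conditions. For symmetric $\phi$ we have $\langle\phi,H\phi\rangle=\|\nabla_1\phi\|^2$ and $\|\nabla_1\nabla_2\phi\|\le\|H\phi\|$. Put
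\[
\psi_1=e^{-\gamma^{1/2}H}\psi,\qquad\psi_2=e^{-\gamma^{-3}H}\psi,\qquad\phi=\psi_1-\psi_2.
\]
The semigroup is Markov, so $|\phi|\le2$ pointwise. The spectral theorem gives $\|\psi-\psi_1\|^2\le\gamma^{1/2}\cE$, $\|H\psi_2\|^2\le\gamma^3\cE$, and
\begin{equation}
\|\phi\|^2\le\gamma^{-3}\cE,\qquad\|\nabla_1\phi\|^2\le\cE,\qquad\|\nabla_1\nabla_2\phi\|^2\le\gamma^{-1/2}\cE.\label{phi}
\end{equation}
The operator $P$ is symmetric and kills constants, and $|v|\le C/\gamma$. By the Poincar\'e inequality, (\ref{two}) applies to it with $R=\Omega$ and $L=C/\gamma$. This gives $\|\bar P\psi_2\|^2\le C\gamma\cE$. It remains to bound $\|(e^{i\bar P}-1)\phi\|$.

\emph{Circulation around a ring of cells.} From now on $R$ is the ring of $4/\gamma$ square cells of side $\epsilon=\gamma/10$, centered at equally spaced points of $\partial B$ that include its corners. It contains the support of $v$. Number the cells $R_j$ cyclically in the direction of the flow. The flux of $v$ from $R_j$ to $R_{j+1}$ is exactly $1$.

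For $\varphi\in H^1(\Omega)$, let $\varphi_j$ be its mean on $R_j$. Let $t_j$ be the flux of $\varphi v$ from $R_j$ to $R_{j+1}$, and let $E_j=\int_{R_j}|\nabla\varphi|^2$. The Poincar\'e and trace inequalities give
\[
\int_{R_j}\bar\varphi\,v\cdot\nabla\varphi=\bar\varphi_j(t_j-t_{j-1})+O(E_j),\qquad|t_j-\varphi_j|^2+|t_{j-1}-\varphi_j|^2\le CE_j.
\]
Summing by parts and taking imaginary parts,
\[
\langle\varphi,P\varphi\rangle=\sum_j\im(\bar\varphi_j\varphi_{j+1})+O\Big(\int_R|\nabla\varphi|^2\Big).
\]
The sum on the right defines a self-adjoint operator $W$ of norm $O(\gamma^{-2})$.

Apply (\ref{two}) to $A=P-W$ and to $e^{is\bar P}\phi$ for $0\le s\le1$. Up to time $1/n$ the flow preserves $R$ and area, and its derivative is at most $2$. Duhamel's formula therefore gives
\begin{equation}
\|(e^{i\bar P}-e^{i\bar W})\phi\|^2\le\frac Cn\big(\gamma^{-2}\cE+\gamma^{-4}\|\phi\|^2\big)+C\|1_R(x_1)\nabla_1\nabla_2\phi\|^2.\label{step1}
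\end{equation}

\emph{Commuting variables.} View $\phi$ as a vector of the bosonic Fock space over $L^2(\Omega)$. Let $a_j$ be the annihilation operator of $1_{R_j}/\epsilon$, and let $n_0=n\epsilon^2\ge c\gamma^{-10}$. On the $n$-particle sector, $\bar W=n_0^{-1}\sum_j\im(a_j^*a_{j+1})$.

Adjoin independent modes $b_j$ in their vacuum state, and put $z_j=(a_j+b_j^*)/\sqrt{n_0}$. These are commuting normal operators, so they can be treated as complex random variables. Let $W'=\sum_j\im(z_j^*z_{j+1})$. On the $n$-particle sector tensored with the vacuum, each operator $z_j^*z_l-a_j^*a_l/n_0$ has norm at most $C\sqrt n/n_0\le C\gamma^4$. The group $e^{is\bar W}$ preserves this subspace, so Duhamel's formula gives
\begin{equation}
\|(e^{i\bar W}-e^{iW'})\phi\|^2\le C\gamma^6\|\phi\|^2.\label{step2}
\end{equation}

\emph{The winding number.} For complex numbers $z_j$ on a cycle,
\begin{equation}
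|e^{iW'}-1|^2\le Cq,\qquad q:=\sum_j\Big(|z_{j+1}-z_j|^2+(|z_j|^2-1)^2\Big).\label{wind}
\end{equation}
This is trivial if $q\ge1/10$. Otherwise $W'$ differs by $O(q)$ from $\sum_j\operatorname{Arg}(z_{j+1}/z_j)$, which lies in $2\pi\Z$.

It remains to bound $\langle\phi,q\phi\rangle$. Let $N_j$ be the number of particles in $R_j$, and let $e_j=\|1_{R_j}(x_1)\nabla_1\phi\|^2$. The Poincar\'e inequality in the variable $x_1$ gives
\[
\|(z_{j+1}-z_j)\phi\|^2\le C(e_j+e_{j+1})+\frac2{n_0}\|\phi\|^2,\qquad\langle\phi,(N_j-a_j^*a_j)\phi\rangle\le Cn_0e_j.
\]
The operators $0\le a_j^*a_j\le N_j$ commute. Treating $N_j\le2n_0$ and $N_j>2n_0$ separately, we find
\[
(1-a_j^*a_j/n_0)^2\le C(1-N_j/n_0)^2+4(N_j-a_j^*a_j)/n_0.
\]
Under the uniform measure $N_j$ is binomial with mean $n_0$. Since $|\phi|\le2$ pointwise, Bernstein's inequality gives
\[
\|(1-N_j/n_0)\phi\|^2\le n_0^{-1/2}\|\phi\|^2+C\gamma^{-4}e^{-c\sqrt{n_0}}.
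\]
Replacing $|z_j|^2$ by $a_j^*a_j/n_0$ costs at most $C\gamma^8\|\phi\|^2$ per cell. Summing over the cells and using (\ref{wind}), we obtain
\begin{equation}
\|(e^{iW'}-1)\phi\|^2\le C\|1_R(x_1)\nabla_1\phi\|^2+C\gamma^4\|\phi\|^2+Ce^{-1/\gamma}.\label{step3}
\end{equation}

The function $\phi$ does not depend on $B$, and any given point lies in the random ring $R$ with probability at most $C\gamma$. Average (\ref{step1}), (\ref{step2}) and (\ref{step3}) over $B$ and insert (\ref{phi}). This proves (\ref{local}).
\end{proof}

\end{document}
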